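# When Do Linear Components Converge Faster? Minimax Exponents for Additive Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear components of an additive quantile regression model are singled out because they are expected to converge at the root-$n$ rate. We determine when this is possible. We consider a fixed number $p\ge2$ of covariates with a density bounded above and below, and components of Hölder smoothness $d>1/2$. The conditional error density is bounded, bounded away from zero near the quantile, and Hölder of order $r\in[0,1]$ in the response, but it may depend arbitrarily on the covariates. With $\theta=(1+r)d/(2d+1)$, the minimax exponent for a slope is $\min(1/2,\theta)$. The same number $\theta$ caps the exponents for estimating a smoother component and for separating linear from nonlinear components. For merely bounded densities, linearity therefore brings no polynomial gain in rate. If $rd>1/2$, a corrected spline estimator has the oracle property without any smoothness of the density-weighted projection. If $0<rd<1/2$, every estimator fails to be root-$n$ consistent at a Baire-generic fixed distribution. The lower bounds hold for every such design, including known, independent uniform covariates.

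KEY WORDS: Minimax lower bound; Moment matching; Oracle property; Partially linear additive models; Structure identification.

## 1. INTRODUCTION

At a level $\tau\in(0,1)$, the additive quantile regression model is

$$Y_i=m(X_i)+\epsilon_i,\qquad m(x)=\mu+\sum_{j=1}^pm_j(x_j),\qquad P(\epsilon_i\le0\mid X_i)=\tau, \tag{1}$$

where the $n$ observations are independent and identically distributed. The law of the error may depend on the covariates.

The case for sorting the components into zero, linear and nonlinear ones rests on an expectation: a simple component can be learned as accurately as its simplicity allows, whatever the other components are. In mean regression with independent covariates this is elementary, since the other components can be absorbed into the noise. See Horowitz, Klemelä, and Mammen (2006) and van de Geer and Muro (2015) for stronger results of this kind, and Zhang, Cheng, and Liu (2011) for structure selection.

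For quantiles, Lian (2012) proposed a two-fold penalty that selects the structure and estimates the slopes at the root-$n$ rate, building on He and Shi (1996) and Wang, Zhu, and Zhou (2009). Related results are due to Lee (2003), Horowitz and Lee (2005), and Sherwood and Wang (2016). Lian assumes that the error density has a bounded derivative, and that a density-weighted projection of the linear covariates is smooth. Neither condition is needed for the rates in a purely linear or a purely nonparametric model, so both might be regarded as technical.

We show that the second condition can be removed, whereas the first can be weakened only up to a sharp boundary. Let $p\ge 2$ be fixed, and let the covariate density be bounded above and below. Suppose that $m_1$ has smoothness $d_1\ge d$ and the other components have smoothness $d>1/2$. Suppose that the conditional error density is bounded, bounded below near zero, and $r$-Hölder in the response. Put

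$$\theta=\frac{(1+r)d}{2d+1}.$$

We prove that the minimax rates are $n^{-\alpha+o(1)}$, where $\alpha$ equals

$$\alpha_S=\min\Big(\frac12,\theta\Big),\qquad \alpha_C(d_1)=\min\Big(\frac{d_1}{2d_1+1},\theta\Big),\qquad \alpha_N(d_1)=\min\Big(\frac{2d_1}{4d_1+1},\theta\Big) \tag{2}$$

for estimating the slope of $m_1$, estimating $m_1$ in $L_2$, and detecting its nonlinearity, respectively. The first entry of each minimum is classical (Stone 1982; Ingster 1993; see Horowitz and Spokoiny 2002 for tests in median regression). We have not found the second entry in the published literature.

The exponent $\theta$ has a simple explanation. A sample quantile of $n/K$ observations can have bias $(K/n)^{(1+r)/2}$, and this bias need not average out over $K$ cells. For smooth densities it is the incidental parameter bias of panel quantile regression (Galvao, Gu, and Volgushev 2020; Chiang and Wu 2026). Using fewer cells leaves an approximation error $K^{-d}$, which also enters with power $1+r$. The two terms balance at $n^{-\theta}$.

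The main difficulty is to prove that no bias correction can do polynomially better. We use priors with matching moments, an idea from nonsmooth functional estimation (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011) and semiparametric lower bounds (Robins et al. 2009). The usual priors built from independent bumps are not enough here, because observations between the bumps reveal the slope. Lemma 4 constructs a smooth random curve that hides a shift everywhere, up to moments of any prescribed order.

Section 2 gives the estimator and the theorems, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. ESTIMATION AND STRUCTURE SELECTION

### 2.1 Spline Spaces

We take $X\in[0,1]^p$ and normalize $\int_0^1m_j=0$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. Put $d_j=d$ for $j\ge2$, and define

$$\beta_j=12\int_0^1(x-\tfrac12)m_j(x)\,dx.$$

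This is the slope when $m_j$ is linear. Write $\psi(u)=\tau-I(u\le0)$ and $\rho(u)=u\psi(u)$.

Fix an integer $q\ge\max(2,d_1)$. Let $S_l$ be the $L_2[0,1]$ projection onto piecewise polynomials of degree less than $q$ on $2^l$ equal cells. A *working structure* labels each component as zero, linear or unrestricted. Unless stated otherwise, all components are unrestricted.

Let $V_l$ be the space of additive functions that obey the working structure and whose unrestricted components lie in the range of $S_l$. Let $\Pi_l$ be the orthogonal projection onto $V_l$. Choose $l_0$ and $L$ with

$$K=2^{l_0}\asymp n^{1/(2d+1)},\qquad 2^L\asymp n\exp(-\sqrt{\log n}).$$

Set $Q_{l_0}=\Pi_{l_0}$, and $Q_l=\Pi_l-\Pi_{l-1}$ for $l_0<l\le L$. Let $Z(x)$ list an orthonormal basis of $V_L$. We identify $v\in V_L$ with its coefficient vector, so that $v(x)=v^\top Z(x)$.

### 2.2 Algorithm

Let $\gamma=1/\log n$ and $T=\lceil\log^3n\rceil$. Divide one half of the sample into $2T+1$ batches of size $N\asymp n/T$, with empirical means $\mathbb P_0,\dots,\mathbb P_{2T}$. Let $\mathbb P_*$ be the empirical mean over the other half.

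*Step 1.* Let $g_0$ minimize $\mathbb P_0\,\rho(Y-g(X))$ over $V_{l_0}$. For $t=1,\dots,T$, set

$$g_t=g_{t-1}+\gamma\,\mathbb P_t\big[\psi(Y-g_{t-1}(X))\,\Pi_{l_0}Z(X)\big].$$

The pilot estimator is $\tilde m=g_T$.

*Step 2.* Give resolution $l$ its own bandwidth $b_l=(2^l/n)^{1/2}$, and put

$$U=\sum_{l=l_0}^L\frac{I(|Y-\tilde m(X)|\le b_l)}{2b_l}\,Q_lZ(X),\qquad \hat A_t=\mathbb P_{T+t}\big[UZ(X)^\top\big].$$

Starting from $M_0=0$, compute $M_t=M_{t-1}+\gamma(I-\hat A_tM_{t-1})$ for $t=1,\dots,T$.

*Step 3.* Set

$$\hat m=\tilde m+M_T^\top\,\mathbb P_*\big[Z(X)\psi(Y-\tilde m(X))\big]. \tag{3}$$

When $r=0$, we skip Steps 2 and 3 and set $\hat m=\tilde m$.

Step 2 is a stochastic Neumann series for an inverse Hessian, as in Agarwal, Bullins, and Hazan (2017). Its role resembles that of the higher-order corrections of Liu et al. (2017). The varying bandwidths allow nearly $n$ basis functions without a consistent estimate of the error density as a function of $x$.

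We estimate $\beta_j$ by $\hat\beta_j=12\int(x-\frac12)\hat m_j(x)\,dx$. We estimate $m_j$ by $\check m_j=S_l\hat m_j$, where $2^l\asymp n^{1/(2d_j+1)}$.

### 2.3 Structure Selection

Apply the algorithm separately to two halves of the sample, obtaining independent estimators $\hat m'$ and $\hat m''$. Let $D_j$ be the projection onto those functions of $x_j$ in the range of $S_l$ that are orthogonal to all linear functions, where now $2^l\asymp n^{2/(4d_j+1)}$. Put

$$\lambda_1=n^{-\alpha_S}\log^5n,\qquad \lambda_{2j}=n^{-\alpha_N(d_j)}\log^5n.$$

Declare $m_j$ nonlinear if $\langle D_j\hat m',D_j\hat m''\rangle>\lambda_{2j}^2$. Otherwise, declare it linear if $|\hat\beta_j|>\lambda_1$, and zero if not.

Finally, recompute (3) with the selected working structure, once for each assignment of roles to the two halves of the sample. Let $\bar\beta$ be the average of the two vectors of slopes of the linear components.

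### 2.4 Asymptotic Results

Fix $p\ge2$, $d_1\ge d>1/2$, $r\in[0,1]$ and a constant $\kappa$. Let $F(u|x)$ and $f(u|x)$ be the conditional distribution function and density of $\epsilon$. We assume the following.

**(A1)** $X$ has a density $\pi$ on $[0,1]^p$ with $1/\kappa\le\pi\le\kappa$.

**(A2)** For almost every $x$, we have $F(0|x)=\tau$ and $f(\cdot|x)\le\kappa$. Moreover, $f(u|x)\ge1/\kappa$ for $|u|\le1/\kappa$, and $|f(u|x)-f(u'|x)|\le\kappa|u-u'|^r$ for $u\ne u'$.

**(A3)** Each $m_j$ has Hölder norm of order $d_j$ at most $\kappa$. For integer $d_j$, this refers to a Lipschitz derivative of order $d_j-1$.

For $r=0$, the last condition in (A2) is redundant. We take $\kappa>\kappa_0$, where $\kappa_0=\kappa_0(\tau)\ge1$ is a constant with which the unit-variance normal density with $\tau$-quantile zero satisfies (A2).

**Theorem 1.** Uniformly over (A1)–(A3),

$$|\hat\beta_j-\beta_j|=O_p\big(n^{-1/2}+n^{-\theta}\log^4n\big),\qquad \|\check m_j-m_j\|=O_p\big(n^{-d_j/(2d_j+1)}+n^{-\theta}\log^4n\big).$$

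**Theorem 2.** With probability tending to one uniformly over (A1)–(A3):

(a) every zero component is declared zero;

(b) no linear component is declared nonlinear, and every linear component with $|\beta_j|\ge2\lambda_1$ is declared linear;

(c) every component at $L_2$ distance at least $2\lambda_{2j}$ from the linear functions is declared nonlinear.

For the next result, let $X^{(1)}$ collect the covariates with nonlinear effects. Let $X^{(2)}$ collect those with nonzero linear effects, with slope vector $\beta$. Let $\tilde X$ be the residual from projecting $X^{(2)}$, with weight $f(0|X)$, onto the square integrable additive functions of $X^{(1)}$, constants included. Define

$$\Xi_1=E\{f(0|X)\tilde X\tilde X^\top\},\qquad \Xi_2=\tau(1-\tau)E\{\tilde X\tilde X^\top\}.$$

Both matrices are positive definite under (A1) and (A2).

**Theorem 3.** (Oracle Property) Suppose $rd>1/2$. At every fixed distribution satisfying (A1)–(A3), the true structure is selected with probability tending to one, and

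$$\sqrt n(\bar\beta-\beta)\to N(0,\Xi_1^{-1}\Xi_2\Xi_1^{-1})\quad\text{in distribution}.$$

*Remark 1.* This is the oracle sandwich variance of Lian (2012). The case $r=1$ covers every $d>1/2$, and nothing is assumed about the smoothness of the projection.

We now show that the exponents in Theorems 1 and 2 cannot be improved.

**Theorem 4.** (Lower Bounds) Fix $\eta>0$ and any design satisfying (A1). Suppose that the design is known and that $m_3,\dots,m_p$ are known to be zero. No procedure can do any of the following with probability tending to one uniformly over (A2) and (A3):

(a) estimate $\beta_1$ to within $n^{-\alpha_S-\eta}$, or distinguish $\beta_1=0$ from $|\beta_1|\ge n^{-\alpha_S-\eta}$, even when $m_1$ is known to be linear;

(b) estimate $m_1$ in $L_2$ to within $n^{-\alpha_C(d_1)-\eta}$;

(c) distinguish a linear $m_1$ from one at $L_2$ distance at least $n^{-\alpha_N(d_1)-\eta}$ from the linear functions.

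The oracle property is usually stated for a fixed distribution, and it is known not to hold uniformly (Leeb and Pötscher 2008). The obstruction in Theorem 4 persists for fixed distributions. Fix a design satisfying (A1). Let $\mathcal P$ be the set of pairs $(m,f)$ satisfying (A2) and (A3) with $m_1$ linear. It is complete under the metric

$$\|m-m'\|_\infty+\iint|f(u|x)-f'(u|x)|\,du\,dx \tag{4}$$

between pairs $(m,f)$ and $(m',f')$.

**Theorem 5.** Suppose $0<rd<1/2$. For every sequence of estimators of $\beta_1$ and every $\eta>0$, the pairs in $\mathcal P$ at which the error is $O_p(n^{-\theta-\eta})$ form a meagre set. In particular, the estimator fails to be root-$n$ consistent at a dense, residual set of fixed distributions.

*Remark 2.* The matrices $\Xi_1$ and $\Xi_2$ remain finite and nonsingular in this range. Theorem 5 is thus an instance of the gap between formal variance bounds and attainable rates discovered by Ritov and Bickel (1990).

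## 3. EXAMPLES

Table 1 evaluates (2) for a twice differentiable first component.

*Table 1. Minimax exponents when $d_1=2$.*

| $d$ | $r$ | Slope | Component | Nonlinearity |
|---|---|---|---|---|
| 2 | $0$ | 2/5 | 2/5 | 2/5 |
| 2 | $1/9$ | 4/9 | 2/5 | 4/9 |
| 2 | $\ge1/4$ | 1/2 | 2/5 | 4/9 |
| 1 | $0$ | 1/3 | 1/3 | 1/3 |
| 1 | $1/5$ | 2/5 | 2/5 | 2/5 |
| 1 | $\ge1/2$ | 1/2 | 2/5 | 4/9 |

When $r=0$, all three exponents equal $d/(2d+1)$. Deciding the structure is then as hard, in exponent, as estimating the whole function.

Consider also a dose $X_1$ assigned uniformly at random, independently of a baseline covariate $X_2$. A linear effect of the dose on the conditional mean is estimable at the root-$n$ rate whenever the response has finite variance. By Theorem 4, randomization gives no such protection for the conditional quantile.

## 4. CONCLUSION

Under (A1)–(A3), an unknown component of smoothness $d$ limits what can be learned about every other component to the accuracy $n^{-\theta+o(1)}$. The oracle property is attainable when $rd>1/2$ and unattainable when $rd<1/2$.

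Our bounds match in exponent only, and they do not decide whether the exact root-$n$ rate is attainable at $rd=1/2$. The procedure uses the smoothness indices, and its tuning was chosen for the proofs rather than for small samples. The least favorable errors vary on a fine scale in $x_2$, so the rates under smooth heterogeneity are a separate question.

## APPENDIX

### A.1 Upper Bounds

In this part, $c$ and $C$ are generic positive constants. Order statements are uniform over (A1)–(A3), and the working structure is any one that contains the truth. Put $e_n=b_{l_0}\log^2n$, so that $e_n^{1+r}\le Cn^{-\theta}\log^4n$.

For a bounded function $\phi$ on the cube, let $\phi_{(j)}=\int\phi\,dx_{-j}$. An unrestricted component of $\Pi_l\phi$ equals $S_l\phi_{(j)}-\int\phi$. Since $S_l$ acts cell by cell,

$$\|\Pi_l\phi\|_\infty\le C\|\phi\|_\infty,\qquad \|\Pi_lZ(x)\|^2\le C2^l,\qquad \|m-\Pi_lm\|_\infty\le C2^{-ld}. \tag{A.1}$$

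We also use the identity $E[Z(X)\phi(X)]=\Pi_L(\pi\phi)$.

**Lemma 1.** Each $V_l$ has a norm $\|\cdot\|_*$, equivalent to $\|\cdot\|_\infty$ uniformly in $l$, with the following property. For every function $\omega$ with $\kappa^{-2}\le\omega\le\kappa^2$ and every $0<\gamma\le\kappa^{-2}$, the map $v\mapsto v-\gamma\Pi_l(\omega v)$ has norm at most $1-c\gamma$ in both $\|\cdot\|$ and $\|\cdot\|_*$.

*Proof.* The map is symmetric with spectrum in $[0,1-\gamma\kappa^{-2}]$, which gives the $L_2$ bound. Let $\mathcal N(v)$ be the maximum of $(2^l\int_Iv_j^2)^{1/2}$ over cells $I$ and unrestricted $j$. The $j$th component of the image of $v$ is

$$S_l\{(1-\gamma\omega_{(j)})v_j\}-\gamma S_l\int\omega(v-v_j)\,dx_{-j}+\gamma\int\omega v.$$

The function $v-v_j$ does not depend on $x_j$. The last two terms are therefore bounded together by $C_1\gamma\|v\|$. Hence $\mathcal N$ of the image is at most $(1-\gamma\kappa^{-2})\mathcal N(v)+C_1\gamma\|v\|$.

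The norm $\|v\|_*=\mathcal N(v)+2C_1\kappa^2\|v\|$ is thus contracted by the factor $1-\gamma\kappa^{-2}/2$. It is equivalent to the supremum norm because $p$ and $q$ are fixed. □

**Lemma 2.** With probability tending to one, $\|\tilde m-m\|_\infty\le Ce_n$.

*Proof.* Let $g^*=\Pi_{l_0}m$, so that $\|g^*-m\|_\infty\le Cb_{l_0}$. If $u\in V_{l_0}$ and $\|u\|\le e_n$, then $\|u\|_\infty\le C\sqrt Ke_n\to0$, because $d>1/2$.

By (A1) and (A2), $E\{\rho(Y-g(X))-\rho(\epsilon)\}\asymp\|g-m\|^2$ whenever $\|g-m\|_\infty\le1/\kappa$. On the sphere $\|u\|=e_n$, the expected loss difference between $g^*+u$ and $g^*$ is therefore at least $ce_n^2$. By symmetrization and contraction (Ledoux and Talagrand 1991), the expected supremum of the centered empirical loss difference on this sphere is at most $Ce_n\sqrt{K/N}=o(e_n^2)$. Convexity gives $\|g_0-g^*\|\le e_n$ with probability tending to one, and then $\|g_0-g^*\|_*=o(1)$.

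If $\|g_{t-1}-m\|_\infty\le1/\kappa$, then

$$\pi(x)E\{\psi(Y-g_{t-1}(X))\mid X=x\}=-\omega_t(x)(g_{t-1}-m)(x),$$

with $\kappa^{-2}\le\omega_t\le\kappa^2$. Thus $u_t=g_t-g^*$ satisfies

$$u_t=u_{t-1}-\gamma\Pi_{l_0}(\omega_tu_{t-1})+\gamma\Pi_{l_0}\{\omega_t(m-g^*)\}+\gamma\nu_t,$$

where $\nu_t$ is the centered batch average.

Conditionally on earlier batches, apply Bernstein's inequality to the coefficients of $\nu_t$ on the $O(K)$ normalized cellwise Legendre polynomials and on the constant and linear functions. The summands have bounded variance and are bounded by $C\sqrt K$. With probability tending to one, this gives

$$\max_t\|\nu_t\|_\infty\le C\sqrt{K\log n/N}\le Ce_n.$$

Lemma 1 and induction yield $\|u_t\|_*\le(1-c\gamma)^t\|u_0\|_*+Ce_n$. This bound also maintains the condition $\|g_t-m\|_\infty\le1/\kappa$. Finally, $(1-c\gamma)^T\le\exp(-c\log^2n)$. □

Let $Hv=\Pi_L\{\pi f(0|\cdot)v\}$ for $v\in V_L$. The spectrum of $H$ lies in $[\kappa^{-2},\kappa^2]$.

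**Lemma 3.** Condition on the batches of Step 1, on the event in Lemma 2. Then $\hat m-\Pi_Lm=B+\xi$, where $B$ is nonrandom and

$$\|B\|\le Ce_n^{1+r}+o(n^{-1/2}),\qquad E\langle a,\xi\rangle^2\le C\|a\|^2/n\quad(a\in V_L).$$

If $r>0$, then $\langle a,\xi\rangle-\mathbb P_*[(H^{-1}a)(X)\psi(\epsilon)]$ has mean square $o(\|a\|^2/n)$.

*Proof.* For $r=0$, take $\xi=0$. Now let $r>0$ and $\|a\|=1$. Put

$$\delta=m-\tilde m,\qquad \Delta=\Pi_Lm-\tilde m,\qquad A=E\hat A_t,\qquad s=E[Z\psi(Y-\tilde m(X))].$$

Let $\bar f_l(x)$ be the average of $f(u|x)$ over $|u+\delta(x)|\le b_l$. Then

$$A^\top v=\Pi_L\Big(\pi\sum_l\bar f_l\,Q_lv\Big),\qquad \|\bar f_l-f(0|\cdot)\|_\infty\le C(b_l+e_n)^r.$$

Since $\sum_l(b_l+e_n)^r\to0$, (A.1) shows that $A^\top-H$ tends to zero in both the $L_2$ and the supremum operator norm. By Lemma 1, $I-\gamma A^\top$ contracts both $\|\cdot\|$ and $\|\cdot\|_*$ by a factor $1-c\gamma$. Also, $\|A^{-1}-H^{-1}\|\to0$.

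Put $v_t=M_ta$ and $z_t=v_t-A^{-1}a$, and define $B=(A^\top)^{-1}s-\Delta$. By (3),

$$\langle a,\xi\rangle=z_T^\top s+(\mathbb P_*-E)\big[v_T(X)\psi(\epsilon+\delta(X))\big], \tag{A.2}$$

where $v_T$ is held fixed in the last expectation.

*The bias.* By (A2), $E\{\psi(\epsilon+\delta(X))\mid X\}=f(0|X)\delta(X)+O(e_n^{1+r})$. Moreover, $\|Q_{l_0}\Delta\|\le Ce_n$, and $\|Q_l\Delta\|\le C2^{-ld}$ for $l>l_0$. Therefore

$$\|B\|\le C\|s-A^\top\Delta\|\le C\Big\{e_n^{1+r}+2^{-Ld}+\sum_{l>l_0}(b_l+e_n)^r2^{-ld}\Big\}.$$

Since $d>1/2\ge r/2$, the sum is $O(e_n^{1+r})$, and $2^{-Ld}=o(n^{-1/2})$.

*The iteration.* We have

$$z_t=(I-\gamma A)z_{t-1}-\gamma(\hat A_t-A)v_{t-1},$$

and the last terms are martingale differences. The $l$th kernel weight in $U$ has conditional second moment at most $C/b_l$. Orthogonality of the $Q_l$ and Minkowski's inequality give, respectively,

$$E(\|U\|^2\mid X)\le C\sum_l2^l/b_l\le Cnb_L,\qquad E\{(u^\top U)^2\mid X\}\le C\|u\|_\infty^2/b_{l_0}. \tag{A.3}$$

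The first bound yields

$$E\|z_t\|^2\le(1-c\gamma)E\|z_{t-1}\|^2+C\gamma^2Tb_L(1+E\|z_{t-1}\|^2).$$

As $Tb_L\to0$, we obtain $\max_tE\|v_t\|^2\le C$ and $E\|z_T\|^2\to0$.

Next let $u_t=(I-\gamma A^\top)^{T-t}s$. Since $\|s\|_\infty\le Ce_n$, we have $\|u_t\|_\infty\le Ce_n(1-c\gamma)^{T-t}$. Unrolling the recursion gives

$$z_T^\top s=u_0^\top z_0-\gamma\sum_{t=1}^Tu_t^\top(\hat A_t-A)v_{t-1}.$$

By the second bound in (A.3), its mean square is at most

$$Ce^{-c\log^2n}+\frac{CTe_n^2}{Nb_{l_0}}=o(1/n).$$

*The leading term.* In the last term of (A.2), replace $v_T(X)\psi(\epsilon+\delta(X))$ by $(H^{-1}a)(X)\psi(\epsilon)$. The change has mean square at most $Cn^{-1}(E\|v_T-H^{-1}a\|^2+e_n)=o(1/n)$. The new summands have mean zero and bounded variance. □

*Proof of Theorem 1.* For the slope, apply Lemma 3 with $a(x)=12(x_j-\frac12)$. For the component, sum the variance bound over an orthonormal basis to get $E\|S_l\xi_j\|^2\le C2^l/n$. Then use

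$$\|\check m_j-m_j\|\le C2^{-ld_j}+\|B\|+\|S_l\xi_j\|.\qquad\square$$

*Proof of Theorem 2.* Condition on both pilots, so that $\xi'$ and $\xi''$ are independent. With $l$ as in Section 2.3, Lemma 3 gives

$$E\langle D_j\xi',\xi''\rangle^2\le CE\|D_j\xi'\|^2/n\le C2^l/n^2.$$

Put $\nu=2^{l/4}n^{-1/2}+e_n^{1+r}$, which is $o(\lambda_{2j})$. Expanding the product and applying Lemma 3 to the cross terms gives

$$\langle D_j\hat m',D_j\hat m''\rangle=\|D_jm\|^2+O_p(\nu\|D_jm\|+\nu^2).$$

If $m_j$ is linear or zero, then $D_jm=0$. In general, the distance of $m_j$ from the linear functions is at most $\|D_jm\|+C2^{-ld_j}\le\|D_jm\|+C\nu$. This proves the claims about nonlinearity. The remaining claims follow from $\hat\beta_j-\beta_j=o_p(\lambda_1)$. □

*Proof of Theorem 3.* The thresholds tend to zero, so Theorem 2 gives selection consistency. We may therefore use the true structure as the working structure.

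Since $rd>1/2$ is equivalent to $\theta>1/2$, we have $\|B\|=o(n^{-1/2})$. Applying Lemma 3 to both splits gives

$$\bar\beta_j-\beta_j=\frac1n\sum_{i=1}^nv_{jL}(X_i)\psi(\epsilon_i)+o_p(n^{-1/2}).$$

Here $v_{jL}$ represents the $j$th slope functional on $V_L$ in the inner product $E\{f(0|X)g(X)g'(X)\}$.

On the space of all square integrable additive functions with the true structure, the representer is the $j$th entry of $\Xi_1^{-1}\tilde X$. Its projection onto $V_L$ in this inner product is $v_{jL}$. The spaces $V_L$ increase to a dense subspace, so $v_{jL}$ converges to that entry in $L_2$. The central limit theorem completes the proof. □

### A.2 Lower Bounds

The second component will be a random curve of small height. A fixed ripple in the response distribution converts the position of this curve into a number $w$. We change the law of the curve so that, up to moments of order $k$, $w$ appears to have been shifted by a constant. That apparent shift cancels a real change in the first component.

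Fix an integer $k\ge1$, and put $J=2k$ and $R=(k+2)J^2$. We use the following objects.

- The *lanes* are disjoint closed intervals $I_0<\dots<I_J$ in $(0,1)$.
- Each lane $I_i$ contains disjoint closed intervals $I_{i,\sigma}$ of positive length, indexed by $\sigma\in\{0,\dots,k\}^J$. These are the *strands*.
- For an integer $t$, let $[t]\in\{1,\dots,J\}$ be its residue modulo $J$. The *gate* at time $t$ is the convex hull of $I_{[t]-1}\cup I_{[t]}$.
- The *bands* at time $t$ are the gate and the strands outside it.

The bands at a given time are disjoint and closed. We can therefore choose a smooth function $\Phi_t$, depending only on $[t]$ and compactly supported in $(0,1)$, with two properties. It equals $0$ on a neighborhood of the gate, and it equals $\sigma_{[t]}$ on a neighborhood of each strand $I_{i,\sigma}$ outside the gate.

A *trail* is a sequence $(B_t)$ in which $B_t$ is a band at time $t$ and $B_t\cap B_{t+1}\neq\emptyset$. Each such intersection is a strand or a lane. Write $w_t$ for the value of $\Phi_t$ on $B_t$.

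**Lemma 4.** Fix end bands $B_1$ and $B_{4R}$ that can be joined by a trail. Draw such a trail uniformly. Given the trail, draw $a_t$ uniformly from $B_t\cap B_{t+1}$, independently for $1\le t<4R$. Let $\mathcal A=\{R+1,\dots,3R\}$.

There is $c_k>0$, not depending on the end bands, with the following property. For $|c|\le c_k$, there is a positive random variable $D_c=D_c(a,w)$ with $ED_c=1$ and

$$E\{D_c\,P(a,w)\}=E\,P(a,w+c1_{\mathcal A}) \tag{A.4}$$

for every polynomial $P$ of degree at most $k$.

*Proof.* *Step 1: the attainable values of $w$.* A trail must use the gate whenever the gate covers its lane. It may then leave by either lane of the gate. At other times it remains on its strand. Each gate occurs once in every $J$ consecutive times.

It follows that the first and last times $t_-$ and $t_+$ at which the trail uses a gate are determined by the end bands, with $t_-\le J$ and $t_+>4R-J$. The $w_t$ with $t\notin(t_-,t_+)$ are constants and are not shifted, so we drop them from the variables.

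Let $\Gamma$ be the set of times at which a given trail uses a gate. Then $w_t=0$ on $\Gamma$. Between successive elements of $\Gamma$, the trail follows one strand for fewer than $J$ times, and these times have distinct residues. That strand can be replaced by any other strand of the same lane. Thus, with $\Gamma$ fixed, the remaining variables $w_t$ attain every combination of values in $\{0,\dots,k\}$.

*Step 2: the null polynomials.* Call a set $S\subset(t_-,t_+)$ *avoidable* if $S\cap\Gamma=\emptyset$ for some trail with the given ends. The *support* of a monomial is the set of $t$ for which it contains $w_t$. A monomial whose support is not avoidable vanishes almost surely.

Conversely, suppose that $P$ has degree at most $k$ and vanishes almost surely. Given any trail, $a$ is uniform on a box with nonempty interior. So the coefficient of each monomial in $a$ is a polynomial in $w$ that vanishes at every attainable $w$. A polynomial of degree at most $k$ that vanishes on a grid $\{0,\dots,k\}^j$ is zero. By Step 1, $P$ therefore contains no monomial with avoidable support.

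*Step 3: if $|S|\le k$ and $S\setminus\mathcal A$ is avoidable, then $S$ is avoidable.* Take a trail that avoids $S\setminus\mathcal A$. The set $\{J^2+1,\dots,R\}$ consists of $k+1$ stretches of $J^2$ consecutive times, so one of these stretches misses $S$. The same holds for $\{3R+1,\dots,4R-J^2\}$.

The gates at the times in $S$ cover at most $2k$ of the $2k+1$ lanes. Choose a lane that none of them covers. Within $J$ consecutive times a trail can move one lane in either direction, so within one stretch it can reach any lane.

Now follow the lanes of the original trail up to the left stretch, and move to the chosen lane during that stretch. Stay in it until the right stretch, and return to the lanes of the original trail during that stretch. The initial and final strands are unaffected. The new trail avoids $S$, because $\mathcal A$ lies between the two stretches.

*Step 4: the change of measure.* The substitution $w\mapsto w+c1_{\mathcal A}$ turns a monomial with support $S$ into a combination of monomials whose supports contain $S\setminus\mathcal A$. By Steps 2 and 3, it maps null polynomials of degree at most $k$ to null polynomials.

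The right side of (A.4) is therefore a well-defined linear functional on the finite-dimensional subspace of $L_2$ spanned by polynomials of degree at most $k$. Let $D_c$ be its Riesz representer. Then $D_0=1$, and taking $P=1$ gives $ED_c=1$. The representer depends continuously on $c$ in a finite-dimensional space of bounded random variables, so $D_c\ge1/2$ for small $|c|$. There are finitely many pairs of end bands, so one $c_k$ serves for all. □

Call $(m^0,f^0)$ *regular* if it satisfies (A2) and (A3) with some constant $\kappa'<\kappa$, and if there is $\varrho>0$ with $f^0(u|x)=f^0(0|x)$ for all $|u|\le\varrho$ and all $x$.

Any density $f$ that satisfies (A2) with a constant below $\kappa$ can be flattened in this way. Take a smooth probability density $\phi$ supported in $(1/(2\kappa),1/\kappa)$, and replace $f$ by

$$f\big(\operatorname{sgn}(u)(|u|-\varrho)_+\,\big|\,x\big)-\varrho f(0|x)\{\phi(u)+\phi(-u)\}. \tag{A.5}$$

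This preserves the mass on each half-line. For small $\varrho$, it satisfies (A2) with a constant below $\kappa$, and it converges to $f$ in $L_1$ as $\varrho\to0$. In particular, regular pairs with $m^0=0$ exist.

**Lemma 5.** Fix a design satisfying (A1), a regular pair $(m^0,f^0)$ and $\eta>0$. Let $\zeta$ be a smooth function with $\int_0^1\zeta=0$, and put $\zeta_n=n^{-\theta-\eta}\zeta$. For large $n$, there are two priors on pairs satisfying (A2) and (A3) such that:

(i) $m_1=m_1^0$ under the first, $m_1=m_1^0+\zeta_n$ under the second, and $m_j=m_j^0$ for $j\ge3$ under both;

(ii) both are supported within distance $o(1)$ of $(m^0,f^0)$ in the metric (4);

(iii) the total variation distance between the two laws of the sample tends to zero.

*Proof.* Put $\eta_0=\min(\eta,1)$. Choose $k$ with $(k+1)\eta_0>2$, and write $c=c_k$. Constants may now depend on $k$, $\zeta$ and the regular pair. Take a multiple $\bar K$ of $4R$ and a height $h$ with

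$$\bar K\asymp n^{(1+\eta_0)/(2d+1)},\qquad h=\bar K^{-d}/\log n.$$

Since $\theta<1$,

$$\bar K=O(n),\qquad nh^2/\bar K=O(n^{-\eta_0}),\qquad \|\zeta_n\|_\infty=o(h^{1+r}). \tag{A.6}$$

*The random curve.* Define a reference prior as follows. Draw a trail uniformly among the cyclic trails indexed modulo $\bar K$. Such trails exist, since a trail can stay in one lane. Given the trail, draw the $a_t$ independently and uniformly from $B_t\cap B_{t+1}$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. For $x_2$ in the $t$th cell $((t-1)/\bar K,t/\bar K]$, put

$$g(x_2)=h\{a_{t-1}+(a_t-a_{t-1})\chi(\bar Kx_2-t+1)\}.$$

Then $g$ is smooth, and its Hölder norm of order $d$ is $O(h\bar K^d)=o(1)$. On the $t$th cell, $g/h$ lies in $B_t$.

*The response.* Below, $t$ denotes the cell that contains $x_2$. Let $\Lambda$ be smooth, supported in $(-\varrho,\varrho)$, and equal to $1$ on $[-\varrho/2,\varrho/2]$. Given a function $\ell$ with $|\ell|\le2h$, let $Y-m^0(X)$ have the conditional distribution function

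$$F^0(y|x)+f^0(0|x)\{c^{-1}\zeta_n(x_1)\Phi_t(y/h)-\ell(x)\Lambda(y)\}. \tag{A.7}$$

The density of (A.7) differs from $f^0$ only on $[-\varrho,\varrho]$. By (A.6), the difference has supremum norm and $r$-Hölder seminorm $o(1)$. So (A.7) is a distribution function for large $n$.

For $|y|\le\varrho/2$, the value of (A.7) is $\tau$ exactly when

$$y+c^{-1}\zeta_n(x_1)\Phi_t(y/h)=\ell(x).$$

We use three choices of $\ell$:

$$\ell_0=g+c^{-1}\zeta_nw_t,\qquad \ell_*=g+c^{-1}\zeta_n\{w_t+c1_{\mathcal A}(t)\},\qquad \ell_1=g+c^{-1}\zeta_n(w_t+c).$$

Here $\mathcal A$ is extended with period $4R$. All three are bounded by $2h$ for large $n$.

Recall that $\Phi_t=w_t$ on a neighborhood of $B_t$, and that $\|\zeta_n\|_\infty=o(h)$. The conditional quantile of $Y$ is therefore $m^0+g$ under $\ell_0$, and $m^0+g+\zeta_n$ under $\ell_1$. We absorb $\int g$ into the intercept.

The error density is the density of (A.7) translated by $O(h)$. Since $\kappa'<\kappa$, both models satisfy (A2) and (A3) for large $n$, for every trail and every choice of the $a_t$. Claim (i) is immediate. Claim (ii) follows from the $L_1$ continuity of translation and dominated convergence.

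*The two priors.* Let $P_*$ be the law of the sample under $\ell_*$ and the reference prior. It serves only as an intermediate law.

Let $\mathcal C$ record $(B_t,B_{t+1},a_t)$ at all multiples $t$ of $4R$. Given $\mathcal C$, the blocks of $4R$ cells between these cuts are independent, and each has the law in Lemma 4. For the first prior, keep the law of $\mathcal C$ and multiply the conditional law of each block by $D_c$. Let $P_0$ be the resulting law of the sample under $\ell_0$.

For the second prior, cut instead at $t\equiv2R\pmod{4R}$. Lemma 4 applies to these blocks because $J$ divides $2R$, and their middle halves make up the complement of $\mathcal A$. Multiply the conditional law of each block by $D_{-c}$. Let $P_1$ be the resulting law of the sample under $\ell_1$.

*The distance.* Compare $P_0$ and $P_*$ conditionally on $\mathcal C$ and the covariates. Both laws then factor over blocks.

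The density of (A.7) has the form $q_x(y)\{1+\ell(x)s_x(y)\}$. Here $q_x$ is the density for $\ell=0$, and $s_x=-f^0(0|x)\Lambda'/q_x$ is uniformly bounded, with mean zero under $q_x$. Neither $q_x$ nor $s_x$ depends on the trail or on $a$. Relative to $\prod_iq_{X_i}$, the mixture density of a block is

$$\sum_S E\Big\{\prod_{i\in S}\ell(X_i)\Big\}\prod_{i\in S}s_{X_i}(y_i),$$

where $S$ ranges over subsets of the $n_B$ observations in that block.

Each $\ell(X_i)$ is affine in the block variables $(a,w)$. By (A.4), the terms with $|S|\le k$ agree under $P_0$ and $P_*$. The other terms are orthogonal in $L_2(\prod_iq_{X_i})$. The squared total variation distance for the block is therefore at most

$$\sum_{j>k}\binom{n_B}{j}(Ch^2)^j.$$

By (A1), $E\binom{n_B}{j}\le(Cn/\bar K)^j$. Average over the covariates, apply Jensen's inequality, and add the distances over the blocks. By (A.6) and the choice of $k$,

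$$\mathrm{TV}(P_0,P_*)\le C\bar K\,(nh^2/\bar K)^{(k+1)/2}\to0.$$

Under the second prior, and within each of its blocks, $(a,w+c)$ has the same moments up to order $k$ as $(a,w+c1_{\mathcal A})$ has under the reference prior. The same argument gives $\mathrm{TV}(P_1,P_*)\to0$. This proves (iii). □

*Proof of Theorem 4.* Each exponent in (2) is a minimum of two entries, so it suffices to treat each entry separately.

For the entry $\theta$, apply Lemma 5 with $m^0=0$. For (a), take $\zeta(x)=3(x-\frac12)$. For (b) and (c), take $\zeta$ to be the quadratic Legendre polynomial on $[0,1]$, scaled to have norm $3$. A procedure with the stated accuracy would distinguish the two mixtures with error probabilities tending to zero, which contradicts (iii).

The other entries arise already in the submodel $Y=m_1(X_1)+\epsilon$ with independent unit-variance normal errors. The entry $1/2$ follows by comparing two slopes. The entry $d_1/(2d_1+1)$ is the usual $L_2$ lower bound for regression over a Hölder ball (Stone 1982).

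For (c), we recall Ingster's argument. Put $\varepsilon=n^{-2d_1/(4d_1+1)-\eta}$ and take an integer $G\asymp n^{2/(4d_1+1)}$. Let $\phi$ be a smooth function of unit norm, supported in $(0,1)$ and orthogonal to the linear functions. With independent random signs $\sigma_i$, put

$$g_\sigma(x)=\varepsilon\sum_{i=0}^{G-1}\sigma_i\phi(Gx-i).$$

For large $n$, these functions satisfy (A3), and they lie at distance $\varepsilon$ from the linear functions. The second moment of the mixture likelihood ratio against $m_1=0$ is

$$E_{\sigma,\sigma'}\big\{Ee^{g_\sigma(X_1)g_{\sigma'}(X_1)}\big\}^n\le\exp(Cn^2\varepsilon^4/G+Cn\varepsilon^4)\to1,$$

by $e^u\le1+u+u^2$ for $|u|\le1$ and Hoeffding's lemma. Hence no consistent test exists. □

*Proof of Theorem 5.* By the Arzelà–Ascoli theorem, conditions (A2) and (A3) are preserved under limits in (4). Thus $\mathcal P$ is complete. The slope $\beta_1$ is continuous on $\mathcal P$. For fixed $n$, the law of the sample is also continuous, in total variation.

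Regular pairs are dense in $\mathcal P$. To see this, shrink $m$ slightly, and mix $f$ with a small amount of the normal density that defines $\kappa_0$. All bounds in (A2) and (A3) then have uniform slack. Because $r>0$, the lower bound on the density extends to a slightly larger interval. So the assumptions hold with a constant below $\kappa$, and (A.5) applies.

Let $\beta_n^*$ be the given estimators, and put $\varepsilon_n=n^{-\theta-\eta/2}$. Define

$$\mathcal F_j=\{(m,f)\in\mathcal P:\ P(|\beta_n^*-\beta_1|>\varepsilon_n)\le1/4\text{ for all }n\ge j\}.$$

Each $\mathcal F_j$ is closed, by the continuity just noted and Fatou's lemma. Every pair at which the error is $O_p(n^{-\theta-\eta})$ belongs to some $\mathcal F_j$.

Suppose that some $\mathcal F_j$ has an interior point. It then contains a ball around a regular pair. Apply Lemma 5 at that pair, with $\eta/2$ in place of $\eta$ and $\zeta(x)=3(x-\frac12)$. For large $n$, both priors are supported in $\mathcal F_j$, and their slopes differ by $3\varepsilon_n$. Choosing the slope nearer to $\beta_n^*$ gives a test whose two error probabilities sum to at most $1/2$. This contradicts Lemma 5(iii).

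Hence every $\mathcal F_j$ is nowhere dense, which proves the first claim. The second follows from Baire's theorem on taking $\eta=1/2-\theta>0$. □
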